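\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rND}{r^{\mathrm{ND}}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}

\title{Worst-case hypervolume maximization in two-stage robust optimization: an optimal approximation scheme and the complexity of exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-objective two-stage robust optimization, a first-stage decision leaves one nondominated set per scenario. Kager and Thielen have proposed to maximize the smallest hypervolume among these sets. We show that solving this problem exactly is $\NPPP$-complete, already for bi-objective selection with one scenario. Unless the polynomial hierarchy collapses, no strictly Pareto-compliant indicator can be optimized exactly in polynomial time, even with a mixed-integer programming oracle. Approximation is far easier. For two-stage covering programs with $n$ items, scenario set $S$, and fixed numbers of objectives and constraints, we compute a list of $(n|S|)^{O(1/\varepsilon^2)}$ first-stage decisions. Every first-stage decision is matched by one on the list, along its entire nondominated set and in all scenarios at once, up to an $\varepsilon$-loss in first-stage cost and demand. When at most half of the items are to be selected, the demand can be met exactly. This gives a polynomial-time approximation scheme for the worst-case hypervolume with arbitrary nonnegative costs and arbitrarily many scenarios, whenever the reference point exceeds all nondominated points by a constant factor. The exponent $1/\varepsilon^2$ is optimal under Gap-ETH. We also prove that, in large selection instances, $O(1/\varepsilon^2)$ scenarios determine the optimal value up to a gap of $\varepsilon$.
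\end{abstract}

\section{Introduction}

A two-stage robust program separates decisions taken now from decisions taken once a scenario from a given set $S$ has been observed~\cite{BGGN}. With several objectives, the second stage has no single optimal value. What a first-stage decision $x$ secures in scenario $s$ is a set of nondominated points, from which the decision maker chooses later. Kager and Thielen~\cite{KT} measure this set by its \emph{hypervolume} $\HV^s(x)$, the volume that it dominates below a reference point~\cite{Zitzler}, and study the problem
\begin{equation}\label{eq:main}
\max_{x}\ \min_{s\in S}\ \HV^s(x).
\end{equation}
For two objectives, they give a column-and-constraint generation algorithm~\cite{ZZ} that discretizes the hypervolume and certifies a prescribed gap.

Their work raises three questions. First, their exact model is quadratic and needs one copy of the second stage per nondominated point. Is there a compact exact formulation, perhaps for another indicator? Second, their mixed-integer master problems consume more than $90\%$ of the running time, and some selection instances with at most $60$ items are not solved within three hours. Can a prescribed gap be reached in polynomial time? Third, on average fewer than four of $128$ scenarios enter their master problem. Is there a structural reason why few scenarios matter?

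We answer the first question in general, and the other two for the selection problem, which is the main application in~\cite{KT}. Section~\ref{sec:fund} fixes the setting. Section~\ref{sec:alg} presents an algorithm for covering programs, and Section~\ref{sec:sel} applies it to selection. Section~\ref{sec:lower} proves the lower bounds.

\paragraph{Contributions}
The algorithmic results hold for every fixed number of objectives.
\begin{itemize}
\item For two-stage covering programs with a fixed number of constraints, we compute a polynomial-size list that approximates every first-stage decision in all scenarios simultaneously (Theorem~\ref{thm:list}). The list depends on neither an indicator nor a reference point, and the number of scenarios is part of the input.
\item For selecting $p\le n/2$ out of $n$ items, which includes all selection instances in~\cite{KT}, we obtain an approximation scheme for~\eqref{eq:main} with exponent $O(1/\varepsilon^2)$ (Theorem~\ref{thm:ptas}). Under Gap-ETH, this exponent cannot be improved (Theorem~\ref{thm:eth}).
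\item For the same problem, $O(1/\varepsilon^2)$ scenarios certify the optimal value up to $\varepsilon$ as soon as $p\ge\ln(n|S|)/\varepsilon^2$ (Theorem~\ref{thm:few}).
\item Problem~\eqref{eq:main} is $\NPPP$-complete for binary programs, and already for bi-objective selection with one scenario (Theorem~\ref{thm:exact}). No other strictly Pareto-compliant indicator admits a compact exact formulation either, unless the polynomial hierarchy collapses (Corollary~\ref{cor:any}).
\end{itemize}

\subsection{Related literature}

Kasperski and Zieli\'nski~\cite{KZ} study two-stage robust selection with one objective. When $S$ is part of the input, they prove a logarithmic inapproximability bound and give a randomized $O(\log|S|+\log n)$-approximation. Theorem~\ref{thm:list} shows that this barrier disappears if $(1-\varepsilon)p$ items suffice. For budgeted uncertainty, see~\cite{GHW}. The approximate Pareto sets of Papadimitriou and Yannakakis~\cite{PY} have size exponential in the number of criteria. They give no polynomial bound here, where every scenario contributes a whole nondominated set.

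Computing a hypervolume is \#P-hard for explicit point sets in unbounded dimension~\cite{BF}. Buchheim~\cite{Buchheim} proves \#P-hardness for the area of a polygon given by an extended formulation. We are not aware of an earlier completeness result or polynomial-time approximation scheme for~\eqref{eq:main}.

Several ingredients of our proofs are classical. Guessing large items and rounding a basic solution goes back to Frieze and Clarke~\cite{FC}, and our derandomization follows Raghavan~\cite{Raghavan}. Bounding the number of violated tests by the growth of a norm is the argument behind weak regularity~\cite{FK,TTV} and the dimension-free Helly theorem~\cite{ABMT}. These tools alone fail when there are too many scenarios for random rounding to succeed. We handle this by a weighted branching rule, whose analysis resembles the encoding argument of Kleitman and Winston~\cite{KW}. The amplification in Theorem~\ref{thm:eth} adapts an idea from discrepancy hardness~\cite{CNN}. Encoding a quantifier by the gaps in a set of subset sums appears in~\cite{EW}. Our construction has to control the entire set of sums, because all of it contributes to the hypervolume.

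\section{Fundamentals}\label{sec:fund}

We write $[n]=\{1,\dots,n\}$, read vector inequalities componentwise, and identify subsets of $[n]$ with their incidence vectors. For vectors $v_1,\dots,v_n$, a point $z\in\R^n$, and $A\subseteq[n]$, let
\[
v(z)=\sum_{i\in[n]}z_iv_i,\qquad v(z;A)=\sum_{i\in A}z_iv_i,\qquad z[A]=\sum_{i\in A}z_i,\qquad |z|=\sum_{i\in[n]}z_i .
\]
All data are rational, and $n\ge2$. The numbers $d$ of objectives and $m$ of constraints are constants, on which $O(\cdot)$ may depend.

\subsection{Two-stage covering and selection}

In a \emph{two-stage covering program}, item $i\in[n]$ has a capacity $a_i\in[0,1]^m$, a first-stage cost $C_i\in\R^d_{\ge0}$, and a second-stage cost $c^s_i\in\R^d_{\ge0}$ for each scenario $s$ of a finite set $S$. Scenario $s$ has demand $b^s\in[0,1]^m$. Any nonnegative system takes this form after dividing each row by its largest demand and truncating coefficients at $1$. We denote components of $a_i$ and $C_i$ by $a^j_i$ and $C^\ell_i$. A first-stage decision is a set $X\subseteq[n]$. Its feasible completions and their objective values are
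\[
\cY^s(X)=\{Y\subseteq[n]\setminus X: a(X)+a(Y)\ge b^s\},\qquad f^s(X,Y)=C(X)+c^s(Y).
\]
All objectives are minimized. The \emph{selection problem} is the case $m=1$, $a_i=1/p$, $b^s=1$, with equality required. Thus $|X|\le p$, and feasible completions satisfy $|X|+|Y|=p$.

\subsection{Hypervolume and reference points}

Fix a reference point $r\in\R^d_{>0}$, and let $V=\prod_\ell r_\ell$ be the volume of the box $[0,r]$. The dominated region and the hypervolume are
\[
R^s(X)=\{\pi\in\R^d: f^s(X,Y)\le\pi\le r\text{ for some }Y\in\cY^s(X)\},\qquad \HV^s(X)=\vol R^s(X).
\]
For nonempty $D\subseteq S$, put $\OPT_D=\max_X\min_{s\in D}\HV^s(X)$, and let $\OPT=\OPT_S$.

Following~\cite{KT}, we call $r$ \emph{ND-including} if every nondominated point, for every $X$ and $s$, is at most $r$. The smallest such point is denoted by $\rND$. A common choice is a multiple $\beta\rND$, for instance with $\beta=1.1$. In the selection problem, a decision with $|X|=p$ has the single point $C(X)$. Every ND-including $r$ therefore satisfies
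\begin{equation}\label{eq:Cr}
C(X)\le r\qquad\text{whenever }|X|\le p.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $Q\subseteq[0,r]$ be compact and $\sigma\ge0$. Suppose that for each $\pi\in Q$ some $Y\in\cY^s(X)$ satisfies $f^s(X,Y)\le\pi+\sigma r$. Then $\HV^s(X)\ge\vol Q-d\sigma V$.
\end{lemma}
\begin{proof}
Remove from $Q$ the points with $\pi_\ell>(1-\sigma)r_\ell$ for some $\ell$. They have volume at most $d\sigma V$. The remainder, translated by $\sigma r$, lies in $R^s(X)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

This section proves the following theorem. Here and below, running times omit a factor that is polynomial in the input length.

\begin{theorem}\label{thm:list}
Given a two-stage covering program and $\varepsilon\in(0,1)$, a deterministic algorithm computes in time $(n|S|)^{O(1/\varepsilon^2)}$ a list $\cL$ of $(n|S|)^{O(1/\varepsilon^2)}$ first-stage decisions with the following property. For every $X\subseteq[n]$, there is $X'\in\cL$ such that
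\begin{enumerate}
\item[(a)] $C(X')\le(1+\varepsilon)C(X)$, and
\item[(b)] for every $s\in S$ and $Y\in\cY^s(X)$, some $Y'\subseteq[n]\setminus X'$ satisfies
\[
c^s(Y')\le c^s(Y)\qquad\text{and}\qquad a(X')+a(Y')\ge b^s-\varepsilon\mathbf 1.
\]
\end{enumerate}
\end{theorem}

A first-stage decision harms the second stage by blocking attractive items. The algorithm searches for a fractional decision that blocks hardly more of them than $X$ does, and then rounds it. It always uses a fractional decision of minimum norm. If this decision blocks too much, a constraint is added and the norm grows, which can happen only $O(1/\varepsilon^2)$ times. Coordinates that are too large to be rounded safely are settled by branching. The main point is that only polynomially many outcomes of this branching need to be explored.

\subsection{Algorithm outline}\label{sec:outline}

Put $\delta=1/\lceil5/\varepsilon\rceil$, $\kappa=\delta^2/(4(d+m))$, and $G=n/\delta$. If $n\le1/\delta^2$, we list all subsets, so assume $n>1/\delta^2$. Round every $a^j_i$ up to a multiple of $1/G$. This preserves feasibility and changes the capacity of any set by at most $\delta$ in each row. It thus suffices to prove (b) for the rounded data, with $4\delta$ in place of $\varepsilon$.

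\paragraph{Profiles.}
The \emph{profile} of $X$ is the following triple $(L,B,g)$.
\begin{itemize}
\item The set $L\subseteq X$ consists, for each of the $d+m$ components of $(C_i,a_i)$, of the $1/\kappa$ items of $X$ for which this component is largest. If $|X|\le1/\kappa$, then $L=X$.
\item $B^\ell$ is $C^\ell(X)$ rounded up to a multiple of $\delta\max_{i\in X}C^\ell_i$, and $B^\ell=0$ if $C^\ell(X)=0$. Hence $C(X)\le B\le(1+\delta)C(X)$.
\item $g^j=\min\{1,a^j(X)\}$ for $j\in[m]$.
\end{itemize}
There are $n^{O(1/\delta^2)}$ candidates for the profile, and we try them all. For a candidate, let
\[
J_0=\{j: a^j(L)<1\},\qquad J=\{j\in J_0: g^j<1\}.
\]
Call item $i$ \emph{light} if $a^j_i\le\kappa$ for all $j\in J_0$. Let $Z_0$ be the set of $z\in[0,1]^n$ with
\begin{gather*}
C(z)\le B,\qquad a^j(z)\ge g^j\quad(j\in J_0),\qquad z_i=1\quad(i\in L),\\
z_i=0\quad\text{for all }i\notin L\text{ that are not light or violate }C_i\le\kappa B .
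\end{gather*}
For the profile of $X$, each $i\in X\setminus L$ has $(C_i,a_i)\le\kappa\,(C(L),a(L))$. Hence $X\in Z_0$.

\paragraph{Tests.}
Let $\cH^s$ be the family of all sets $\{i:\lambda\cdot c^s_i\le\mu\cdot a_i\}$ with $\lambda\in\R^d$ and $\mu\in\R^m$, and put $\cH=\bigcup_s\cH^s$. The members of $\cH^s$ come from the faces of an arrangement of $n$ hyperplanes in fixed dimension. Thus $|\cH|\le|S|\,n^{O(1)}$, and $\cH$ can be listed in polynomial time.

For each $j\in J$ and $A\in\cH$, we form a \emph{test} $(j,T)$. Here $T$ is the set of light items of $A$ if their total capacity in row $j$ is at most $2$. Otherwise, $T$ is a fixed subset of them with $1\le a^j(T)\le2$, and we call the test \emph{truncated}. There are at most $N=m|\cH|$ tests.

\paragraph{Parameters.}
Choose $\theta$ between $2\ln(4N)/\delta$ and $4\ln(4N)/\delta$ such that $e^{\theta/G}$ is a rational number of polynomial length. Define
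\begin{gather*}
w_i=\sum_{j\in J}a^j_i,\qquad \|z\|^2=\sum_i w_iz_i^2,\qquad u_i=\frac{\theta w_i}{\delta},\qquad \eta_i=\frac{\delta}{4(e^{\theta w_i}-1)},\qquad \omega_i=e^{-8u_i},\\
U=m\theta/\delta,\qquad K=N(2G+1),\qquad \omega_{\min}=e^{-20U}K^{-2m/\delta^2},
\end{gather*}
where $\eta_i=\infty$ if $w_i=0$. The finite $\eta_i$, the $\omega_i$, and $\omega_{\min}$ are rationals of polynomial length. Moreover, $1/\omega_{\min}=(n|S|)^{O(1/\delta^2)}$.

\paragraph{The search.}
For each candidate profile, we explore a tree whose nodes are polytopes with weights. The root is $Z_0$ and has weight $1$. A node $Z$ of weight $\omega$ is processed as follows.
\begin{enumerate}
\item If $Z=\emptyset$ or $\omega<\omega_{\min}$, discard the node. Otherwise, compute a minimizer $z$ of $\|z\|^2$ over $Z$ by a fixed polynomial-time algorithm for convex quadratic programming~\cite{KTK}.
\item \emph{Item step.} If some coordinate that has not yet been fixed satisfies $z_i>\eta_i$, take the first such $i$. Create a child of weight $\omega\,\omega_i$ in which this coordinate is fixed to $1$, and a child of weight $\omega(1-\omega_i)$ in which it is fixed to $0$.
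\item \emph{Test step.} If there is no such coordinate, round $z$ by Lemma~\ref{lem:round} and add the result to $\cL$. For every test $(j,T)$ and every $t\in\{0,1/G,\dots,2\}$, create the child $\{z'\in Z: a^j(z';T)\le t\}$ of weight $\omega/K$.
\end{enumerate}

\subsection{Tests and second-stage solutions}

We first show that the polynomially many sets in $\cH^s$ control all second-stage trade-offs of scenario $s$.

\begin{lemma}\label{lem:transfer}
Let $s\in S$, $F\subseteq[n]$, $y\in[0,1]^n$, and $q\in\R^m$. Suppose that
\[
a(F\cap A)+a(y;[n]\setminus A)\ge q\qquad\text{for all }A\in\cH^s .
\]
Then some $y'\in[0,1]^F$ with at most $d+m$ fractional entries satisfies $c^s(y')\le c^s(y)$ and $a(y')\ge q$.
\end{lemma}
\begin{proof}
It suffices to show that these $d+m$ inequalities have a solution in $[0,1]^F$, since we can then take a vertex. If they have none, Farkas' lemma gives $\lambda,\mu\ge0$ with
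\[
\sum_{i\in F}\max\{0,\mu\cdot a_i-\lambda\cdot c^s_i\}+\lambda\cdot c^s(y)<\mu\cdot q .
\]
For $t\in[0,1]$, let $A_t=\{i:\lambda\cdot c^s_i\le t\,\mu\cdot a_i\}\in\cH^s$. For every $i$,
\[
\int_0^1(\mu\cdot a_i)\,\mathbf 1[i\in A_t]\,dt=\max\{0,\mu\cdot a_i-\lambda\cdot c^s_i\},\qquad
\int_0^1(\mu\cdot a_i)\,\mathbf 1[i\notin A_t]\,dt\le\lambda\cdot c^s_i .
\]
The left-hand side above is therefore at least $\int_0^1\mu\cdot\bigl(a(F\cap A_t)+a(y;[n]\setminus A_t)\bigr)dt\ge\mu\cdot q$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:second}
Consider the profile of $X$. Let $X'\supseteq L$ be such that all items of $X'\setminus L$ are light, $a^j(X')\ge g^j-\delta$ for $j\in J_0$, and $a^j(X'\cap T)\le a^j(X\cap T)+2\delta$ for all tests $(j,T)$. Then Theorem~\ref{thm:list}(b) holds with $4\delta$ in place of $\varepsilon$.
\end{lemma}
\begin{proof}
Fix $s$ and $Y\in\cY^s(X)$. Split $Y$ into its light items $Y_1$ and the rest $Y_2$. The items of $X'$ that are not light belong to $L\subseteq X$, so $Y_2\cap X'=\emptyset$. Let $F$ be the set of light items outside $X'$. Put $q^j=\min\{a^j(Y_1),1-g^j\}-2\delta$ for $j\in J$, and $q^j=0$ otherwise.

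For $j\in J$ and $A\in\cH^s$, the corresponding test satisfies
\[
a^j(F\cap A)\ge a^j(T\setminus X')\ge a^j(T\setminus X)-2\delta .
\]
If the test is truncated, then $a^j(T\setminus X)\ge1-a^j(X)=1-g^j$. Otherwise, $T\setminus X\supseteq Y_1\cap A$. In both cases, $a^j(F\cap A)+a^j(Y_1\setminus A)\ge q^j$.

Apply Lemma~\ref{lem:transfer} with $y=Y_1$, and let $Y'=Y_2\cup\{i:y'_i=1\}$. Then $c^s(Y')\le c^s(Y)$. Dropping the fractional entries loses at most $(d+m)\kappa\le\delta$ in each row $j\in J$. For such a row,
\[
a^j(X')+a^j(Y')\ge g^j-\delta+a^j(Y_2)+q^j-\delta\ge\min\{a^j(X)+a^j(Y),1\}-4\delta .
\]
For $j\in J_0\setminus J$ we have $a^j(X')\ge1-\delta$, and for $j\notin J_0$ we have $a^j(X')\ge a^j(L)\ge1$. Since $b^s\le\mathbf 1$, the claim follows.
\end{proof}

\subsection{Branching and rounding}

The function $t\mapsto(e^{tu}-1)/t$ is non-decreasing for $t>0$. Hence $1/\eta_i=4(e^{\delta u_i}-1)/\delta\le e^{4u_i}-1$. An item step on $i$ requires $\eta_i<1$, and so it implies
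\begin{equation}\label{eq:item}
u_i>\tfrac16,\qquad \omega_i<\tfrac14,\qquad \omega_i\le\eta_i^2 .
\end{equation}

\begin{lemma}\label{lem:branch}
In the tree for the profile of $X$, the algorithm carries out a test step at a point $z$ with $a^j(z;T)\le a^j(X\cap T)+\delta$ for all tests $(j,T)$.
\end{lemma}
\begin{proof}
Ignore the weight threshold for the moment, and follow a path from the root. At an item step, choose the child that agrees with $X$. At a test step, stop if the assertion holds. Otherwise, choose a violated test and $t=a^j(X\cap T)$. Every polytope on this path contains $X$, so every minimizer has $\|z\|^2\le\|X\|^2=\sum_{j\in J}g^j\le m$.

Let $z$ and $z'$ be consecutive minimizers. Since $z'$ lies in the polytope over which $z$ is optimal, $\|z'\|^2\ge\|z\|^2+\|z'-z\|^2$. The quantities $\|z'-z\|^2$ therefore sum to at most $m$ along the path.

At a test step that the path passes through, the Cauchy--Schwarz inequality and $a^j_i\le w_i$ give
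\[
\delta<a^j(z-z';T)\le\sqrt{a^j(T)}\,\|z-z'\|\le\sqrt2\,\|z-z'\| .
\]
Hence there are at most $2m/\delta^2$ such steps, and the path is finite.

Let $I_1$ and $I_0$ be the items that item steps fix to $1$ and to $0$. As $I_1\subseteq X$, we have $\sum_{I_1}w_i\le m$, so $\sum_{I_1}u_i\le U$. Fixing $i$ to $0$ gives $\|z-z'\|^2\ge w_i\eta_i^2$, so $\sum_{I_0}u_i\eta_i^2\le U$. By~\eqref{eq:item}, $\sum_{I_0}\omega_i\le6U$. Using $1-\omega_i\ge e^{-2\omega_i}$, we find that the last node has weight at least
\[
K^{-2m/\delta^2}\prod_{i\in I_1}\omega_i\prod_{i\in I_0}(1-\omega_i)\ge K^{-2m/\delta^2}e^{-8U}e^{-12U}=\omega_{\min}.
\]
Thus no node of the path is discarded.
\end{proof}

\begin{lemma}\label{lem:round}
Let $z\in Z_0$ satisfy $z_i\le\eta_i$ for all fractional coordinates. In polynomial time, one can find $X'\subseteq[n]$ that agrees with the integral coordinates of $z$ and satisfies
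\[
C(X')\le(1+\delta)B,\qquad a^j(X')\ge g^j-\delta\quad(j\in J_0),\qquad a^j(X'\cap T)\le a^j(z;T)+\delta
\]
for all tests $(j,T)$.
\end{lemma}
\begin{proof}
Include each $i$ in $X'$ independently with probability $z_i$. Fix a test $(j,T)$. For a fractional coordinate, put $t=\theta a^j_i\le\theta w_i$. Since $e^t-1-t\le t(e^t-1)$ and $z_i\le\eta_i$,
\[
\mathbb E\,e^{t(X'_i-z_i)}\le\exp\bigl(z_i(e^t-1-t)\bigr)\le\exp(t\delta/4).
\]
Let $\tau_{j,T}$ be $a^j(z;T)+\delta$, rounded up to a multiple of $1/G$. Multiplying over $i\in T$ and using $a^j(T)\le2$ gives
\[
\mathbb E\exp\bigl(\theta(a^j(X'\cap T)-\tau_{j,T})\bigr)\le e^{-\theta\delta/2}\le\frac1{4N}.
\]
With $\mu_j=\max\{1,a^j(z)\}$, define
\[
\Phi=\sum_{(j,T)}e^{\theta(a^j(X'\cap T)-\tau_{j,T})}
+\sum_{\ell:\,B^\ell>0}\Bigl(\frac{C^\ell(X')-C^\ell(z)}{\delta B^\ell}\Bigr)^2
+\sum_{j\in J_0}\Bigl(\frac{a^j(X')-a^j(z)}{\delta\mu_j}\Bigr)^2 .
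\]
Fractional coordinates belong to light items with $C_i\le\kappa B$. Hence $C^\ell(X')$ has variance at most $\kappa(B^\ell)^2$, and $a^j(X')$ has variance at most $\kappa\mu_j$. It follows that $\mathbb E\,\Phi\le\frac14+(d+m)\kappa/\delta^2=\frac12$.

The conditional expectations of $\Phi$ are rational and computable in polynomial time. Fixing the fractional coordinates one at a time, we obtain an outcome in which every term of $\Phi$ is below $1$. This gives the asserted inequalities. Here we use that $a^j(X'\cap T)$ is a multiple of $1/G$, that $a^j(z)-\delta\mu_j\ge\min\{1,a^j(z)\}-\delta$, and that $B^\ell=0$ forces $C^\ell(X')=0$.
\end{proof}

\subsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Given $X$, take $z$ from Lemma~\ref{lem:branch}, and let $X'\in\cL$ be its rounding. Then $C(X')\le(1+\delta)^2C(X)\le(1+\varepsilon)C(X)$, which is (a). By Lemmas~\ref{lem:branch} and~\ref{lem:round}, $X'$ satisfies the hypotheses of Lemma~\ref{lem:second}, which gives (b).

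The weights of the children of a node sum to at most its own weight. Each level of a tree therefore has at most $1/\omega_{\min}$ nodes that are not discarded. A path through such nodes has at most $n$ item steps and at most $\log_2(1/\omega_{\min})$ test steps, and every node has at most $K$ children. Summing over all profiles gives $(n|S|)^{O(1/\delta^2)}$ nodes. Each is processed in polynomial time.
\end{proof}

\section{Results for the selection problem}\label{sec:sel}

Throughout this section, $p\le n/2$ and $r$ is ND-including. We use Lemma~\ref{lem:transfer} in the following form: if $|F\cap A|+y[[n]\setminus A]\ge q$ for all $A\in\cH^s$, then
\begin{equation}\label{eq:count}
\text{some }Y'\subseteq F\text{ satisfies }c^s(Y')\le c^s(y)\text{ and }|Y'|\ge q-d-1 .
\end{equation}

\subsection{Restoring feasibility}

Missing items cannot simply be bought in the second stage, where they may be arbitrarily expensive. We buy them in the first stage, taking care not to block the items on which some scenario relies.

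\begin{lemma}\label{lem:pad}
Let $h$ be an integer with $d+1\le h\le p/84$ and $(3n/(5p))^h>|\cH|$. Given $X'\subseteq[n]$, one can compute in polynomial time a set $X''$ with $|X''|\le p$ and
\[
C(X'')\le C(X')+84d\,\frac hp\,r
\]
that has the following property. For every $s$ and every $Y'\subseteq[n]\setminus X'$ with $|X'|+|Y'|\ge p-h$, some $Y''\in\cY^s(X'')$ satisfies $c^s(Y'')\le c^s(Y')$.
\end{lemma}
\begin{proof}
Call $i$ \emph{cheap} if $C_i\le4dr/p$. By~\eqref{eq:Cr}, fewer than $p/4$ items are not cheap. Put $\vartheta=5p/(3n)\le5/6$. For a set $E$ of cheap items, let
\[
\Psi(E)=\sum_{A\in\cH:\ |X'\cup A|\le p+h}\vartheta^{\,|E\setminus(X'\cup A)|}.
\]
While $|E|\le p/4$, at least $n-p/2\ge3n/4$ cheap items lie outside $E$. At most a fraction $\vartheta$ of them belong to any set $X'\cup A$ in the sum. Adding a random one multiplies each term, in expectation, by at most
\[
\vartheta+(1-\vartheta)\vartheta\le\vartheta^{1/7}.
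\]
Indeed, $(2-\vartheta)\vartheta^{6/7}$ increases on $(0,5/6]$ and is below $1$ at $5/6$. Starting from $E=\emptyset$ and adding $21h\le p/4$ items greedily, we reach $\Psi(E)\le|\cH|\vartheta^{3h}<\vartheta^{2h}$. Thus $|E\setminus(X'\cup A)|\ge2h$ for every $A$ in the sum. Also $C(E)\le84d(h/p)r$.

If $|X'\cup E|\ge p$, let $X''$ be any $p$-subset of $X'\cup E$, and take $Y''=\emptyset$. Otherwise, let $X''=X'\cup E$. For $A\in\cH^s$, we have $|X'\cup A|+|Y'\setminus A|\ge|X'|+|Y'|\ge p-h$. Whether or not $A$ occurs in the sum, it follows that
\[
|X''\cup A|+|Y'\setminus A|\ge p+h .
\]
Apply~\eqref{eq:count} with $F=[n]\setminus X''$, $y=Y'$, and $q=p+h-|X''|$. This gives at least $p-|X''|$ items of total cost at most $c^s(Y')$. Discarding any surplus yields $Y''$.
\end{proof}

\subsection{The approximation scheme}

\begin{theorem}\label{thm:ptas}
Consider the selection problem with $p\le n/2$ and an ND-including reference point $r$. For $\varepsilon\in(0,1)$, each of the following can be computed deterministically in time $(n|S|)^{O(1/\varepsilon^2)}$:
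\begin{enumerate}
\item[(a)] a list of first-stage decisions that contains, for every first-stage decision $X$, some $X''$ such that for all $s\in S$ and $Y\in\cY^s(X)$ there is $Y''\in\cY^s(X'')$ with $f^s(X'',Y'')\le f^s(X,Y)+\varepsilon r$;
\item[(b)] a first-stage decision whose worst-case hypervolume is at least $\OPT-\varepsilon V$;
\item[(c)] if $r\ge\beta\rND$ for a constant $\beta>1$, a first-stage decision whose worst-case hypervolume is at least $(1-\varepsilon)\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $\varepsilon'=\varepsilon/(169d)$ and $h=\lceil\varepsilon'p\rceil$. In two cases, we can list all first-stage decisions. If $\varepsilon'p<d+1$, there are only $n^{O(1/\varepsilon)}$ of them. If $(3n/(5p))^h\le|\cH|$, then $n\ge2p$ shows that their number is at most
\[
(en/p)^p\le(3n/(5p))^{10p}\le|\cH|^{10/\varepsilon'} .
\]
In the remaining case, $d+1\le h\le2\varepsilon'p\le p/84$, so Lemma~\ref{lem:pad} applies. Compute the list of Theorem~\ref{thm:list} with accuracy $\varepsilon'$, and apply Lemma~\ref{lem:pad} to each member. Second-stage costs do not increase. By~\eqref{eq:Cr}, the first-stage cost is at most $(1+\varepsilon')C(X)+168d\varepsilon'r\le C(X)+\varepsilon r$.

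(b) Use (a) with accuracy $\sigma=\varepsilon/(2d)$. By Lemma~\ref{lem:shift}, some listed decision has worst-case hypervolume at least $\OPT-\varepsilon V/2$. To evaluate a decision in a scenario, round the second-stage costs in objective $\ell$ up to multiples of $\sigma r_\ell/p$. Dynamic programming over the cardinality and the rounded cost vector finds all $(p/\sigma)^{O(1)}$ resulting points in $[0,r]$. Their hypervolume is computable in polynomial time, as $d$ is fixed. By Lemma~\ref{lem:shift}, it underestimates the true value by at most $\varepsilon V/2$. Return a listed decision with the best worst-case estimate.

(c) Every $R^s(X)$ contains the box $[r/\beta,r]$, so $\OPT\ge(1-1/\beta)^dV$. Apply (b) with accuracy $(1-1/\beta)^d\varepsilon$.
\end{proof}

Part (a) does not involve the hypervolume. The same list contains a near-optimal decision for every indicator that is monotone under dominance and Lipschitz under translations.

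\subsection{Number of relevant scenarios}

A master problem over $D\subseteq S$ can at best certify the upper bound $\OPT_D$. We show that a few scenarios already give a good bound. The reason is the Brunn--Minkowski inequality~\cite{Gardner}: if nonempty compact sets $Q_t\subseteq\R^d$ all have volume at least $v$, then so does every Minkowski combination $\sum_t\mu_tQ_t$ with $\mu_t\ge0$ and $\sum_t\mu_t=1$. The sets need not be convex.

\begin{theorem}\label{thm:few}
Consider the selection problem with $p\le n/2$ and an ND-including reference point. For every integer $k\ge1$, there is $D\subseteq S$ with $1\le|D|\le k$ and
\[
\OPT\le\OPT_D\le\OPT+O\Bigl(\frac1{\sqrt k}+\sqrt{\frac{\ln(n|S|)}p}\Bigr)V .
\]
\end{theorem}
\begin{proof}
Let $v=\min\{\OPT_D:1\le|D|\le k\}$. Since $v\le V$, we may assume $v>0$ and $p\ge\ln(n|S|)$. Let $P_s$ be the convex hull of the first-stage decisions with $\HV^s(X)\ge v$. Any $k$ or fewer of these sets intersect.

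\emph{Step 1 (a point near every $P_s$).} Use the Euclidean norm given by
\[
\|z\|_*^2=\frac1p\sum_iz_i^2+\Bigl(\frac{|z|}p\Bigr)^2+\sum_\ell\Bigl(\frac{C^\ell(z)}{r_\ell}\Bigr)^2 .
\]
By~\eqref{eq:Cr}, $\|z\|_*^2\le d+2$ on every $P_s$. Put $\rho=\sqrt{(d+2)/k}$, and start with $D=\emptyset$ and $z=0$. While some $P_s$ has distance more than $\rho$ from $z$, add $s$ to $D$ and replace $z$ by the minimum-norm point of $\bigcap_{s\in D}P_s$. As in Lemma~\ref{lem:branch}, each addition increases $\|z\|_*^2$ by more than $\rho^2$. So the process stops after fewer than $k$ additions. The final $z$ lies in $[0,1]^n$, has $|z|\le p$, and is within distance $\rho$ of every $P_s$.

\emph{Step 2 (rounding).} For $A\in\cH$, let $T_A=A$ if $|A|\le p$, and let $T_A$ be a $p$-subset of $A$ otherwise. Consider the sets $T_A$, the sets $\{i:C^\ell_i>t\}$ with $t\ge0$, and $[n]$. There are $(n|S|)^{O(1)}$ of them. Let $g=\lceil c\sqrt{p\ln(n|S|)}\,\rceil$ for a sufficiently large constant $c$. Then $(6/5)^g>|\cH|$. By independent rounding and Bernstein's inequality, there is a set $X_0$ with
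\[
z[T]-g\le|X_0\cap T|\le z[T]+g
\]
for all the sets $T$ considered. For each objective, delete the $g$ items of $X_0$ with the largest first-stage cost, and call the remainder $X'$. Then $X'$ meets each set $T=\{i:C^\ell_i>t\}$ in at most $z[T]$ items. Integration over $t$ gives $C(X')\le C(z)$. Also $|X'|\ge|z|-(d+1)g$.

Put $h=\lceil(d+2)g+2\rho p\rceil+d+1$. The ratio $h/p$ is of the order stated in the theorem, so we may assume $h\le p/84$. Let $X''$ be given by Lemma~\ref{lem:pad}.

\emph{Step 3 (comparing hypervolumes).} Fix $s\in S$, and choose $x=\sum_t\mu_tX_t\in P_s$ with $\|x-z\|_*\le\rho$ and $\HV^s(X_t)\ge v$ for all $t$. The definition of the norm gives
\[
z[T_A]\le x[T_A]+\rho p,\qquad |z|\ge|x|-\rho p,\qquad C(z)\le C(x)+\rho r .\]
The set $Q=\sum_t\mu_tR^s(X_t)\subseteq[0,r]$ has volume at least $v$. Each $\pi\in Q$ satisfies $\pi\ge C(x)+c^s(y)$ for some $y=\sum_t\mu_tY_t$ with $Y_t\in\cY^s(X_t)$. In particular, $x+y\le\mathbf 1$ and $|x|+|y|=p$.

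For $A\in\cH^s$, we have $|A\setminus X'|\ge|T_A|-x[T_A]-g-\rho p$. The quantity $|T_A|-x[T_A]$ is at least $y[A]$ if $T_A=A$, and at least $p-|x|=|y|$ otherwise. So~\eqref{eq:count} applies with $F=[n]\setminus X'$ and $q=|y|-g-\rho p$. It gives $Y'$ with $c^s(Y')\le c^s(y)$ and $|X'|+|Y'|\ge p-h$. By the choice of $X''$, some $Y''\in\cY^s(X'')$ then satisfies
\[
f^s(X'',Y'')\le\pi+(\rho+84dh/p)\,r .
\]
Lemma~\ref{lem:shift} yields $\HV^s(X'')\ge v-O(h/p)V$. Since $X''$ does not depend on $s$, the same bound holds for $\OPT$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Auxiliary notation in this section is local to each subsection.

\subsection{Dependence on the gap}

We use the \emph{Gap Exponential Time Hypothesis} (Gap-ETH)~\cite{Dinur,MR} in its bounded-occurrence form, which follows from the linear-size reduction in~\cite{PY91}. It concerns 3-CNF formulas with $M$ clauses and at most $\Delta$ occurrences per variable. For some constants $c,\gamma>0$ and $\Delta\ge3$, no deterministic $O(2^{cM})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

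\begin{theorem}\label{thm:eth}
Fix a rational $\beta>1$ and assume Gap-ETH. For no function $F$ can a $(1-\varepsilon)$-approximate solution of~\eqref{eq:main} be computed in deterministic time $F(\varepsilon)(n|S|)^{o(1/\varepsilon^2)}$. This holds for bi-objective selection with $p=n/2$, $r=\beta\rND$, and bounded costs.
\end{theorem}
\begin{proof}
For each clause, require that its number of true literals plus two new binary variables equals $3$. This gives equations $e_j(w):=\sum_iE_{ji}w_i-b_j=0$, $j\in[M]$, in $N\le5M$ binary variables, with $|b_j|\le3$ and $\sum_j|E_{ji}|\le\Delta$. In the satisfiable case, the system has a solution. In the other case, $e(w)$ has at least $\gamma M$ nonzero integer entries for every $w$.

Fix a large constant $h$, and split $[M]$ into $\lceil M/h\rceil$ blocks of size at most $h$. Take a four-wise independent family of $M^{O(1)}$ vectors $\xi\in\{\pm1\}^M$~\cite{ABI}. The scenarios are all vectors $s$ obtained from some $\xi$ by changing the signs of entire blocks. Hence $|S|\le M^{O(1)}2^{\lceil M/h\rceil}$.

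If a block $B$ contains $n_B$ nonzero entries of $e(w)$, then $Z=\sum_{j\in B}\xi_je_j(w)$ has $\mathbb EZ^2\ge n_B$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. H\"older's inequality gives $\mathbb E|Z|\ge\sqrt{n_B/3}\ge n_B/\sqrt{3h}$. Summing over the blocks shows that, in the unsatisfiable case,
\begin{equation}\label{eq:amp}
\max_{s\in S}\ s\cdot e(w)\ge\gamma M/\sqrt{3h}\qquad\text{for every }w .
\end{equation}

Put $p=N+M$. In the second objective, every item costs $1$ in both stages. The items and their costs in the first objective are as follows.
\begin{center}
\begin{tabular}{l|cc}
Item & First stage & Second stage in scenario $s$\\\hline
variable $i\in[N]$ & $\Delta$ & $\Delta+\sum_js_jE_{ji}$\\
equation $j\in[M]$ & $2\Delta$ & $\Delta-s_jb_j$\\
$p$ dummies & $2\Delta$ & $2\Delta$
\end{tabular}
\end{center}
All these costs lie in $[0,2\Delta]$, and $\rND=(2\Delta p,p)$. For a decision $X$, let $w$ be the incidence vector of the variable items outside $X$. Replacing a dummy by an unused non-dummy in the second stage never raises the cost. Neither does moving an equation item to the second stage. Thus the first objective is at least $\Delta p+s\cdot e(w)$, and this value is attained if $X$ contains only variable items.

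In the satisfiable case, we obtain $\OPT\ge v:=(\beta-1)(2\beta-1)\Delta p^2$. In the other case, \eqref{eq:amp} and $p\le6M$ give $\OPT\le(1-2\varepsilon)v$ for some $\varepsilon=\Theta(h^{-1/2})$. The value of a given decision can be computed by sorting, so an approximate solution distinguishes the two cases. For large $h$, the assumed exponent is below $ch/2$. The total time is then $2^{cM/2}M^{O(1)}$, contradicting Gap-ETH.
\end{proof}

\subsection{Exact solution}

Let $\psi(u,w,y)$ be a 3-CNF formula with $u\in\{0,1\}^h$ and $w\in\{0,1\}^\ell$, and put $\val(w)=\sum_j2^{j-1}w_j$. For a set $X$ of literals of the variables $u$, let $W(X)$ be the set of all $w$ that extend to a satisfying assignment in which the literals of $X$ are false. The next lemma writes $W(X)$ into the isolated holes of a set of sums that is otherwise independent of $X$. Intervals in this subsection are sets of integers.

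\begin{lemma}\label{lem:univ}
From $\psi$, one can compute in polynomial time integers $k\ge h$ and $q\ge2$, an interval $I$ whose endpoints are not divisible by $q$, and at least $4k$ items with positive integer values $v_i$. The items include one for each literal of $u$. For every set $X$ of these literal items, the sums of $k$ distinct items outside $X$ form the set
\[
\{z\in I: q\nmid z\}\ \cup\ \{q(k+\val(w)): w\in W(X)\}\ \subseteq\ I .
\]
\end{lemma}
\begin{proof}
\emph{Construction.} We start from the standard reduction of 3-SAT to Subset Sum. It has one decimal digit per variable, with target $1$, and one per clause, with target $3$. A literal has a $1$ in the digits of its variable and its clauses. Each clause has two slack numbers with a single $1$ in its digit. Denote the numbers by $\sigma_i$ and the target by $\tau$, so that $\sigma_i\le\tau$. A set of literals can be completed by slack numbers to the sum $\tau$ exactly if it is the set of true literals of a satisfying assignment.

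Choose polynomially bounded $k$ and $b$ such that $k$ is at least the number of the $\sigma_i$, $k\ge2b$, and $L:=2^b>\max\{k^2\tau,2^\ell\}$. Then append $k$ further numbers $\sigma_i=0$. Put
\[
t=(k+2)L+2,\qquad q=kt-1,\qquad P=\{0,L\}\cup\{2^j,\ L-2^j:0\le j<b\}.
\]
Every value has the form $(\text{low part})+q\cdot(\text{high part})$. There are two kinds of items.
\begin{itemize}
\item Each $\sigma_i$ gives a \emph{checking item} with low part $k\sigma_i-\tau$. Its high part is $1+2^{j-1}$ if it represents the positive literal $w_j$, and $1$ otherwise.
\item For every $\alpha\in\{L,2L,t\}$ and all $\pi,\pi'\in P$, there are $k$ \emph{fillers} with low part $\alpha+\pi$ and high part $\pi'$.
\end{itemize}
Let $I=[kL,(kL+1)(q+1)]$. Its endpoints are not divisible by $q$, because $kL+1<q$.

\emph{Sums of fillers.} The sums of $k$ elements of $P$, with repetition, form $[0,kL]$. Indeed, a number up to $kL/2$ needs at most $k/2$ copies of $L$ and $b$ powers of two, and the upper half follows from $P=L-P$. If all $k$ fillers have $\alpha=t$, their low parts therefore give $[q+1,q+1+kL]$. If exactly $j\ge1$ of them have $\alpha\ne t$, they give
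\[
I_j=(k-j)t+[jL,(2j+k)L].
\]
Both endpoints of $I_j$ decrease with $j$. The interval $I_1$ ends at $q-1$, and $I_k$ starts at $kL$. Moreover, $I_{j+1}$ ends at $(k-j)t+2jL-2\in I_j$. Hence $\bigcup_jI_j=[kL,q-1]$. The high parts can be chosen independently and give $[0,kL]$. So the sums of $k$ fillers are exactly the elements of $I$ that are not divisible by $q$.

\emph{Mixed sums.} The low parts of at most $k$ checking items sum to less than $L$ in absolute value. The low parts of between $1$ and $k-1$ fillers sum to a number in $[L,(k-1)(t+L)]$, and $(k-1)(t+L)+L<q$. A mixed sum thus has low part in $[1,q-1]$ and high part in $[1,kL]$. It lies in $I$ and is not divisible by $q$.

\emph{Sums of checking items.} Here the low part is $k(\sum\sigma_i-\tau)$, of absolute value below $L$, and the high part lies in $[k,kL]$. The sum belongs to $I$, and it is divisible by $q$ exactly if $\sum\sigma_i=\tau$. In that case, the chosen literals form a satisfying assignment, and the sum equals $q(k+\val(w))$. Conversely, every satisfying assignment that makes the literals of $X$ false gives such a sum after padding with the appended zeros.
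\end{proof}

\begin{theorem}\label{thm:exact}
For two-stage programs with binary variables, linear constraints, and nonnegative linear objectives, deciding whether $\OPT\ge v$ is $\NPPP$-complete. For every fixed rational $\beta\ge1$, it is $\NPPP$-hard for bi-objective selection with one scenario, $p\le n/2$, and $r=\beta\rND$.
\end{theorem}
\begin{proof}
\emph{Membership.} After scaling to integer data, $\HV^s(x)$ is the number of integer points $\pi\le r-\mathbf 1$ for which some feasible $y$ has $f^s(x,y)\le\pi$. The condition $\HV^s(x)\ge v$ is thus in $\mathrm{PP}^{\mathrm{NP}}$, which is contained in $\mathrm{P}^{\mathrm{PP}}$ by Toda's theorem~\cite{Toda}. It remains to guess $x$ and check each scenario.

\emph{Hardness.} The problem E-MAJSAT asks whether there is $u$ such that a given formula $\varphi(u,w)$ holds for a majority of all $w$. It is $\NPPP$-complete~\cite{LGM}. Write $\varphi(u,w)$ as $\exists y\,\psi(u,w,y)$ with $\psi$ in 3-CNF, and apply Lemma~\ref{lem:univ}. Put
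\[
p=h+k\le n/2,\qquad \Lambda=\max_iv_i,\qquad N=\lceil2\beta p\rceil,\qquad M=2Nk\Lambda+1 .
\]
Item $i$ has second-stage cost $(v_i,\ M+\Lambda-v_i)$. The $2h$ literal items of $u$ have first-stage cost $(M,0)$. All other items have first-stage cost
\[
\Gamma=\frac M{\beta p}(N+h,\ N+k)\ \ge\ (2M,2M).
\]
Every cost vector is at most $\Gamma$, and at least $p$ items have first-stage cost $\Gamma$. Hence $\rND=p\Gamma$ and $r=M(N+h,N+k)$.

Call $X$ \emph{regular} if it consists of exactly $h$ literal items of $u$. Suppose $X$ has $j$ such items and $j'$ others. Then all its points are at least $\pi=(jM,(p-j-j')M)+j'\Gamma$. If $j'=0$, the box $[\pi,r]$ has area $M^2(N^2-(j-h)^2)$. If $j'\ge1$, its two side lengths sum to at most $(2N-3)M$. So a decision that is not regular has hypervolume at most $M^2(N^2-1)$.

The points of a regular $X$ are $(hM+z,\ kM+k\Lambda-z)$, where $z\in[0,k\Lambda]$ ranges over the sums in Lemma~\ref{lem:univ}. Let $H_0$ be the hypervolume of the points with $z\in I$ and $q\nmid z$. Any one of them shows that
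\[
H_0\ge(NM-k\Lambda)^2>M^2(N^2-1).
\]
Inserting a value $z$ when $z-1$ and $z+1$ are present adds exactly one unit square. Therefore
\[
\HV(X)=H_0+|W(X)|\qquad\text{for regular }X .
\]
The same observation lets us compute $H_0$ in polynomial time. The hypervolume for all of $I$ is one rectangle plus an arithmetic series, and we subtract the number of multiples of $q$ in $I$.

If a regular $X$ contains both literals of a variable, then $W(X)=\emptyset$. Otherwise, $X$ is the set of false literals of some assignment $u$, and $W(X)=\{w:\varphi(u,w)\}$. Hence $\OPT=H_0+\max_u|\{w:\varphi(u,w)\}|$, which completes the reduction.
\end{proof}

An indicator $\mathcal I$ is \emph{strictly Pareto-compliant} if $\mathcal I(P)>\mathcal I(P')$ whenever $P$ weakly dominates every point of $P'$, but not conversely~\cite{Zitzler}. The following corollary makes no assumption on how $\mathcal I$ is computed.

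\begin{corollary}\label{cor:any}
Let $\mathcal I$ be strictly Pareto-compliant. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle for linear mixed-integer programs finds an $\mathcal I$-optimal first-stage decision for all bi-objective two-stage binary programs. This holds even with one scenario.
\end{corollary}
\begin{proof}
Deciding $\exists u\,\forall w\,\exists y\,\psi$ is $\Sigma^p_3$-complete~\cite{Stockmeyer}. Take the instance above, and restrict the first stage to regular decisions by linear constraints. All its points lie on one line of slope $-1$, so a proper superset of points has a strictly larger indicator value. The formula is therefore true exactly if an $\mathcal I$-optimal $X$ has $W(X)=\{0,1\}^\ell$. For a given $X$, this is a $\Pi^p_2$ condition. Mixed-integer programs can be solved with an NP oracle, so the assumed algorithm would imply $\Sigma^p_3\subseteq\mathrm P^{\Sigma^p_2}$.
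\end{proof}

\section{Conclusion}

Maximizing the worst-case hypervolume exactly is $\NPPP$-complete. Under standard complexity assumptions, the positive gap accepted in~\cite{KT} is thus necessary for any method that solves polynomially many master problems of polynomial size. Changing to another strictly Pareto-compliant indicator does not help. Once a fixed gap is accepted, selection with $p\le n/2$ becomes polynomial for any number of scenarios, and under Gap-ETH the best exponent is $\Theta(1/\varepsilon^2)$.

Our results have three limitations. The constants are large, and we make no claim about practical running times. For general covering programs the demands are relaxed, and at $r=\rND$ our guarantee for selection is additive. Finally, Theorem~\ref{thm:few} shows that a small certifying set of scenarios exists, but it does not bound the iterations of the particular scenario rule in~\cite{KT}. Such a bound, and the approximability of the assignment problem studied there, remain open.

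\end{document}
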